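\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\umed}{\mathrm{umed}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Estimators with optimal bias for multiparameter families of counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F_\theta$ be an exponential family with $d$ parameters, such as a Poisson
log-linear or a multinomial model. For a single count, the M-estimator with
smallest gross-error sensitivity is obtained by matching uniform medians. We
prove that for any $d$ there is an estimator whose bias in each direction is no
larger than that of the uniform median in the corresponding one-parameter
subfamily, for all $\theta$ and all contamination rates $\eps<1/2$. This bound
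has no remainder term, and cannot be improved at one point without being
violated at another. The estimator has the smallest sensitivity among all
estimators, simultaneously for all smooth functions of $\theta$. No symmetry is
assumed. We require only that a measure of the skewness of the family be below
an absolute constant. For independent Poisson counts it suffices that the means
be at least an absolute constant $\lambda_0$, whatever $d$. The proof gives no
numerical value for $\lambda_0$, but we show that it cannot be less than
$\log 2$. A sample version attains the bound up to a term of order
$(d/n)^{1/2}$.
\end{abstract}

\section{Introduction}

Suppose that each observation is a vector or a table of counts with
distribution $F_\theta$, $\theta\in R^d$, and that an unknown fraction $\eps$
of the observations are outliers. One would like to find the estimator whose
asymptotic bias is as small as possible. Huber (1964) showed that for the
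center of a symmetric unimodal distribution on the line the answer is the
median, for every $\eps$. For families without symmetry it is customary to
settle for minimizing the \emph{gross-error sensitivity} (GES), which describes
the bias only as $\eps\rightarrow0$, and to do so only among M-estimators or
other asymptotically linear estimators (Hampel 1974, Rieder 1994).

Maronna and Yohai (2019) solved this restricted problem for one-parameter
families on the integers with monotone score. Call $\umed(F)$, the
\emph{uniform median} of $F$, the median of the convolution of $F$ with the
uniform distribution on $[-0.5,0.5]$. Their estimator equates the uniform
medians of the sample and of the model. They remark that a minimal GES carries
no guarantee about the actual bias.

With several parameters there is a further difficulty. He and Simpson (1993)
gave a lower bound on the bias of any estimator, and showed that locally linear
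estimators cannot be bias-minimax in high dimensions. Minimum distance
estimators (Donoho and Liu 1988, He and Simpson 1993), projection estimators of
regression (Maronna and Yohai 1993) and Tukey's median (Chen and Tyler 2002)
come within a constant factor of the lower bound, about two for small $\eps$.
For the normal mean, Diakonikolas et al.\ (2018) reduced the factor to
$\sqrt2$. For multinomial observations Qiao and Valiant (2018) found the
optimal order of the bias, and Welz (2024) bounds the maximum bias of a class
of minimum divergence estimators for categorical data. We know of no exact
solution for a multiparameter family of counts.

In this paper we give one. Under a condition that does not involve $d$, we
construct an estimator with the following property: for every $\theta$ and
every $\eps<1/2$,
\begin{quote}
\emph{each event with probability at most $1/2$ under the fitted model has
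probability at most $1/(2(1-\eps))$ under the true one.}
\end{quote}
For $d=1$ this describes the values that contamination can give to the uniform
median estimator. Thus nothing is lost, in any direction, by having to estimate
$d$ parameters instead of one. For example, one can fit a table of $d$ Poisson
means so that each of its $2^d-1$ partial totals obeys the same bias bound as
if it had been estimated separately by the uniform median.

A normal approximation alone would prove this only up to an error term. We use
the approximation to show that any counterexample must be close to a
one-parameter subfamily. On the subfamily the uniform median gives an exact
identity, and we show that leaving it can only help.

Section \ref{secLine} defines the bias bound. Section \ref{secOpt} shows that
it cannot be improved and that it is attained. Section \ref{secAsy} treats
estimation from a sample. Section \ref{secPoi} specializes the results to
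Poisson tables, and shows that they fail when the counts are too small. The
longer proofs are collected in Section \ref{secApp}.

\section{The uniform median along a line\label{secLine}}

Let $F_\theta$ have density
\[
p_\theta(x)=\exp\{\theta'S(x)-K(\theta)\}
\]
with respect to a $\sigma$-finite measure $\mu$, where the statistic
$S\in R^d$ is not concentrated on a hyperplane. All integrals are with respect
to $\mu$. The parameter ranges over a nonempty closed convex set $\Theta$
contained in the interior of $\{K<\infty\}$. Put
\[
\langle u,v\rangle_\theta=\mathrm{Cov}_\theta(u'S,v'S),\quad
|u|_\theta^2=\langle u,u\rangle_\theta,\quad
D(\theta,t)=\tfrac12\int|p_\theta-p_t| .
\]
The neighborhood $\mathcal F(\theta,\eps)$ consists of the distributions
$(1-\eps)F_\theta+\eps Q$ with $Q$ arbitrary. Until Section \ref{secAsy} an
estimator is identified with its asymptotic value, that is, with a functional
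of the distribution $G$ of the data. It is not allowed to depend on $\eps$.

A \emph{test} is a function of $x$ with values in $[0,1]$. Given $t\in\Theta$
and $u\neq0$, let $m$ be a median of $u'S$ under $F_t$. Call $H_{t,u}$ the test
which equals 1 if $u'S>m$, equals 0 if $u'S<m$, and on $\{u'S=m\}$ takes a
constant value such that $\E_tH_{t,u}=1/2$. Any two threshold tests in the same
direction are pointwise ordered. Hence $H_{t,u}$ is unique up to null sets, and
\begin{equation}
H_{t,-u}=1-H_{t,u}.\label{comp}
\end{equation}
If $d=1$ and $S(x)=x$ is a count, then $H_{t,1}(x)-0.5$ is $x-\umed(F_t)$
truncated to $[-0.5,0.5]$. Therefore the estimator of Maronna and Yohai (2019)
solves $\E_GH_{t,1}=1/2$.

Define $\pi(t,t)=1/2$, $\pi(\theta,t)=\E_\theta H_{t,\theta-t}$ for
$\theta\neq t$, and
\begin{equation}
\rho(\theta,t)=1-\frac1{2\pi(\theta,t)},\qquad
\mathcal R(\theta,\eps)=\{t\in\Theta:\rho(\theta,t)\leq\eps\}.\label{defR}
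\end{equation}
To interpret these quantities, suppose that the parameter is known to lie on a
line with direction $u$, and is estimated by solving $\E_GH_{t,u}=1/2$ for $t$
on that line. If $G=(1-\eps)F_\theta+\eps Q$ and $t\neq\theta$, the equation is
\[
(1-\eps)\pi(\theta,t)+\eps\,\E_QH_{t,\theta-t}=1/2 .
\]
It forces $\rho(\theta,t)\leq\eps$. Conversely, if $\rho(\theta,t)\leq\eps$ and
the test vanishes at some point, the equation holds with $Q$ a mixture of $F_t$
and a mass at that point. Thus the section of $\mathcal R(\theta,\eps)$ by a
line through $\theta$ is the range of the uniform median estimator which knows
that line.

We call a functional $T$ a \emph{multivariate uniform median} if
\begin{equation}
T(G)\in\mathcal R(\theta,\eps)\quad\text{for all }\theta\in\Theta,\
0\leq\eps<1/2\text{ and }G\in\mathcal F(\theta,\eps).\label{main}
\end{equation}
Part (a) of the next lemma shows that (\ref{main}) is the property stated in
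the Introduction, with randomized events allowed.

\begin{lemma}\label{LemPi}
(a) $\pi(\theta,t)$ is the maximum of $\E_\theta\varphi$ over the tests with
$\E_t\varphi\leq1/2$. If $\E_t\varphi<1/2$ then
$\E_\theta\varphi<\pi(\theta,t)$.

(b) $\pi(\theta,t)\geq(1+D(\theta,t))/2$, and
$|\pi(\theta,t)-\pi(\theta_1,t_1)|\leq D(\theta,\theta_1)+2D(t,t_1)$.

(c) $D(\theta,\cdot)$ is nondecreasing along each ray from $\theta$, and
$D(\theta,t_n)\rightarrow0$ implies $t_n\rightarrow\theta$.
\end{lemma}

See Section \ref{AppPi} for the proof.

\section{Estimators with smallest bias\label{secOpt}}

\subsection{Lower bounds}

We first explain in what sense (\ref{main}) is optimal. Fix $t$ and $u$, and
put $H=H_{t,u}$ and $W=u'S-m$. Call $\theta_1=t+s_1u$ and $\theta_2=t-s_2u$,
with $s_1,s_2>0$, \emph{conjugate about} $t$ if
\begin{equation}
\E_t[He^{s_1W}]=\E_t[(1-H)e^{-s_2W}].\label{conj}
\end{equation}
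If $W$ takes both signs and $K$ is finite everywhere, the two sides increase
continuously from $1/2$ to $\infty$. Then every $s_1$ has exactly one partner
$s_2$, which tends to 0 with $s_1$.

Now let $g$ be a continuously differentiable function from $R^d$ to a finite
dimensional normed space, and let $V$ be any estimator of $g(\theta)$. Define
its maximum bias and its sensitivity by
\[
B_V(\theta,\eps)=\sup_{G\in\mathcal F(\theta,\eps)}\|V(G)-g(\theta)\|,\qquad
\gamma(V,t)=\limsup_{\theta\rightarrow t,\ \eps\downarrow0}
\frac{B_V(\theta,\eps)}{\eps}.
\]
This is a version of the GES which does not require an influence function.
Letting $\theta$ vary excludes estimators that are tuned to a single point.
Finally, consider the norm $M_t(u)=\min_c\E_t|u'S-c|$.

\begin{theorem}\label{TheoLow}
(a) Let $\theta_1,\theta_2\in\Theta$ be conjugate about $t$, and put
$\eps_i=\rho(\theta_i,t)$. Then $\mathcal F(\theta_1,\eps_1)$ and
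$\mathcal F(\theta_2,\eps_2)$ have a common element $G$, and for any estimator
$V$ with values in $\Theta$
\[
\rho(\theta_1,V(G))<\eps_1\ \Longrightarrow\ \rho(\theta_2,V(G))>\eps_2 .
\]

(b) If $t$ is interior to $\Theta$, any estimator $V$ of $g(\theta)$ satisfies
\begin{equation}
\gamma(V,t)\geq\max_{u\neq0}\frac{\|\dot g(t)u\|}{M_t(u)},\label{gstar}
\end{equation}
where $\dot g$ is the derivative of $g$.

(c) If $T$ satisfies (\ref{main}), then $V=g(T)$ gives equality in
(\ref{gstar}) for all interior $t$, all $g$ and all norms.
\end{theorem}

The proof, in Section \ref{AppLow}, uses the two-point argument of Huber (1964)
and He and Simpson (1993), with different contamination rates at the two
points. For $d=1$ and $g(\theta)=\theta$, the right-hand side of (\ref{gstar})
is the GES of the uniform median estimator.

\textbf{Remark:} Take $g(\theta)=\theta$ and the norm $|\cdot|_t$. The
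influence function of a regular Fisher-consistent M-estimator satisfies
$\E_t[\mathrm{IF}'(S-\E_tS)]=d$, so that its GES is at least $\sqrt d$ by the
Cauchy--Schwarz inequality. The bound (\ref{gstar}), on the other hand, is
close to 1.25 when the statistics $u'S$ are close to normal. Hence
M-estimators will not satisfy (\ref{main}).

\subsection{The optimal estimator}

The existence of a multivariate uniform median will be proved under the
following condition on the skewness of the family.

\begin{description}
\item[A($\kappa$)] For all $\theta\in\Theta$ and all $u$ with
$\kappa|u|_\theta\leq1$,
\[
\left|\log\E_\theta e^{u'(S-\E_\theta S)}-\tfrac12|u|_\theta^2\right|
\leq\kappa|u|_\theta^3 .
\]
\end{description}

It is checked in Section \ref{AppEx} that A($\kappa$) holds in the following
cases.

\begin{enumerate}
\item Independent Poisson counts, or multinomial counts, whose expectations are
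all at least $\kappa^{-2}$.

\item Poisson log-linear models, with means $\exp(a_j+z_j'\theta)$, if
$z_j'\Sigma(\theta)^{-1}z_j\leq\kappa^2$ for all $j$ and all $\theta\in\Theta$,
where $\Sigma(\theta)$ is the covariance matrix of $S$. Here the individual
means may be arbitrarily small.

\item Any exponential family with compact $\Theta$, if each observation is a
batch of a sufficiently large fixed number of independent replicates.
\end{enumerate}

Everything rests on the following inequality.

\begin{lemma}\label{LemKey}
There are absolute constants $\kappa_0>0$ and $N\geq4$ with the following
property. If A($\kappa_0$) holds and $t$ is in the convex hull of finitely many
points $\theta_i\in\Theta$, then there is a set $J$ of at most $N$ indices such
that
\begin{equation}
\int\max_{i\in J}\frac{p_{\theta_i}}{2\pi(\theta_i,t)}\geq1.\label{key}
\end{equation}
\end{lemma}

The proof occupies Sections \ref{AppNor} and \ref{AppKey}.

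Let $\mathcal A$ be the class of events defined by at most $N$ linear
inequalities in $S$, strict or not. For a distribution $G$ and a tolerance
$\eta\geq0$ put
\[
c_\eta(\theta,G)=\inf\left\{\frac{G(A)+\eta}{F_\theta(A)}:
A\in\mathcal A,\ F_\theta(A)>0\right\}.
\]
This is the largest fraction of $G$ that can be attributed to $F_\theta$, as in
the mixture index of fit of Rudas et al.\ (1994), checked on a small class of
events in the manner of Yatracos (1985). Define
\begin{equation}
\mathcal T_\eta(G)=\{t\in\Theta:\ 2c_\eta(\theta,G)\,\pi(\theta,t)\leq1+N\eta
\ \text{ for all }\theta\in\Theta\}.\label{defT}
\end{equation}
Our main result is:

\begin{theorem}\label{TheoMain}
Assume A($\kappa_0$). Then $\mathcal T_\eta(G)$ is nonempty for every $G$ and
every $\eta\geq0$, and any choice $T(G)\in\mathcal T_0(G)$ is a multivariate
uniform median. The regions $\mathcal R(\theta,\eps)$ are compact for
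$\eps<1/2$, so that the breakdown point of $T$ is at least $1/2$.
\end{theorem}

See Section \ref{AppMain} for the proof.

\textbf{Remarks:} The normal family with known covariance satisfies
A($\kappa$) for all $\kappa>0$. There $\mathcal R(\theta,\eps)$ is the ball of
radius $\Phi^{-1}(1/(2(1-\eps)))$, with $\Phi$ the standard normal distribution
function. For counts the region is in general neither round nor symmetric, and
(\ref{main}) refers to this exact region.

The constants $\kappa_0$ and $N$ come from a compactness argument, and we have
no numerical values for them. Nor do we claim that (\ref{defT}) can be computed
quickly when $d$ is large.

\section{Asymptotics\label{secAsy}}

In this section A($\kappa_0$) is assumed, and the sample space is taken to be
countable, so that no measurability questions arise. Let $G_n$ be the empirical
distribution of $n$ independent observations from $G$, and let
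$\widehat\theta_n\in\mathcal T_{\eta_n}(G_n)$.

\subsection{Consistency}

\begin{theorem}\label{TheoCons}
There is an absolute constant $C$ such that, if $0<\alpha<1$ and
$\eta_n\geq C\{(d+\log(1/\alpha))/n\}^{1/2}$, then for all $\theta$, $\eps$ and
$G\in\mathcal F(\theta,\eps)$
\[
\PP\left(\rho(\theta,\widehat\theta_n)\leq\eps+N\eta_n\right)\geq1-\alpha .
\]
If the family is fixed, $G=F_\theta$, $\eta_n\rightarrow0$ and
$n\eta_n^2/\log n\rightarrow\infty$, then $\widehat\theta_n\rightarrow\theta$
a.s.
\end{theorem}

\textbf{Proof:} The Vapnik--Chervonenkis dimension of $\mathcal A$ is at most
an absolute multiple of $d$. For a class of dimension $v$, the largest
deviation between $G_n$ and $G$ is at most an absolute multiple of
$\{(v+\log(1/\alpha))/n\}^{1/2}$ with probability at least $1-\alpha$ (Devroye
and Lugosi 2001, Chapters 2--4). Hence with this probability
$G_n(A)+\eta_n\geq G(A)\geq(1-\eps)F_\theta(A)$ for all $A\in\mathcal A$. Then
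$c_{\eta_n}(\theta,G_n)\geq1-\eps$, and (\ref{defT}) gives
\[
\rho(\theta,\widehat\theta_n)\leq1-\frac{1-\eps}{1+N\eta_n}\leq\eps+N\eta_n .
\]
For the last statement take $\alpha=n^{-2}$, and apply the Borel--Cantelli
Lemma and Lemma \ref{LemPi}(b),(c).

\subsection{Asymptotic distribution}

The freedom left in the choice of $\widehat\theta_n$ can be used to gain
efficiency at the model, by the cross-checking device of He and Wang (1996).

\begin{theorem}\label{TheoEff}
Let $\widehat\theta_n$ be the maximum likelihood estimator
$\widetilde\theta_n$ whenever the latter belongs to
$\mathcal T_{\eta_n}(G_n)$. If $G=F_\theta$ with $\theta$ interior to $\Theta$,
and $n^{1/2}\eta_n\rightarrow\infty$, then $n^{1/2}(\widehat\theta_n-\theta)$
is asymptotically normal with mean 0 and covariance matrix
$\Sigma(\theta)^{-1}$.
\end{theorem}

\textbf{Proof:} Write $t=\widetilde\theta_n$. Since
$\sup_{\mathcal A}|G_n(A)-F_t(A)|=O_P(n^{-1/2})$, with probability tending to
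one this supremum is at most $\eta_n$ and $t\in\Theta$. Each $H_{t,u}$ is a
convex combination of the indicators of two members of $\mathcal A$. Therefore
for every $\tau\in\Theta$ other than $t$
\[
c_{\eta_n}(\tau,G_n)\pi(\tau,t)\leq\E_{G_n}H_{t,\tau-t}+\eta_n
\leq\tfrac12+2\eta_n .
\]
The same bound holds for $\tau=t$, because $c_{\eta_n}\leq1+\eta_n$. As
$N\geq4$, it follows that $\PP(\widehat\theta_n=\widetilde\theta_n)\rightarrow1$,
which gives the result.

\section{Application to Poisson tables\label{secPoi}}

Let $x=(x_1,\dots,x_d)$ have independent Poisson coordinates with means
$\lambda_j=e^{\theta_j}\geq\lambda_0$, where $\lambda_0=\kappa_0^{-2}$. For a
nonempty set $J$ of cells, let $\Lambda_J=\sum_{j\in J}\lambda_j$, and let
$\widehat\Lambda_J$ be the corresponding sum of the means fitted by $T(G)$.
Write $P_\Lambda$ for the Poisson distribution with mean $\Lambda$, and
$P^*_\Lambda$ for the distribution function of its convolution with the uniform
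distribution on $[-0.5,0.5]$.

\begin{corollary}
For all $d$, all $\eps<1/2$, all $G\in\mathcal F(\theta,\eps)$ and all $J$,
\begin{equation}
\left|P^*_{\Lambda_J}\left(\umed(P_{\widehat\Lambda_J})\right)-\frac12\right|
\leq\frac{\eps}{2(1-\eps)}.\label{tot}
\end{equation}
\end{corollary}

\textbf{Proof:} Let $u$ be the indicator vector of $J$ and $H=H_{T(G),u}$. By
(\ref{main}) and Lemma \ref{LemPi}(a), both $\E_\theta H$ and $\E_\theta(1-H)$
are at most $1/(2(1-\eps))$. The second one equals
$P^*_{\Lambda_J}(\umed(P_{\widehat\Lambda_J}))$.

\medskip

Inequality (\ref{tot}) describes precisely the range, under contamination, of
the one-parameter uniform median estimator applied to $\sum_{j\in J}x_j$. That
estimator could be applied to each total separately, but medians are not
additive, and the results would in general not be the totals of any table. If
it is instead applied to each cell and the results are added, the bias
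accumulates. With $d$ equal means $\lambda$, the GES of the grand total is then
about $1.25\,d\lambda^{1/2}$, against about $1.25\,(d\lambda)^{1/2}$ for the
sensitivity of $T$.

One may ask whether the lower bound on the means is an artifact of the proof.
It is not. The conclusion fails throughout the range $\lambda<\log2$, where
more than half of the Poisson mass is at zero.

\begin{theorem}\label{TheoNec}
Let $0<\lambda<\log2$. For all sufficiently large $d$, the family of $d$
independent Poisson counts has no multivariate uniform median on any $\Theta$
whose interior contains $t=(\log\lambda,\dots,\log\lambda)$. Moreover, no
estimator attains (\ref{gstar}) for $g(\theta)=\theta$ and the norm $M_t$.
\end{theorem}

Section \ref{AppNec} contains the proof. Thus the infimum of the valid
thresholds $\lambda_0$ is finite and at least $\log2$. Its value is an open
question.

\section{Appendix: Proofs of results\label{secApp}}

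\subsection{Proof of Lemma \ref{LemPi}\label{AppPi}}

(a) The first statement is the Neyman--Pearson Lemma. If $\E_t\varphi<1/2$,
then $\varphi+a(1-\varphi)$ has level $1/2$ for some $a>0$. Its power is
strictly larger, since $F_\theta$ and $F_t$ are equivalent.

(b) For the first inequality use the test $(1+1_A-F_t(A))/2$ with
$A=\{p_\theta>p_t\}$. Next, for any $k\geq0$ a test of level $1/2$ has power at
most $k/2+\int(p_\theta-kp_t)^+$. Equality holds for the most powerful test
when $k$ is the critical value of the likelihood ratio, and this $k$ is at most
2 because the power is at most 1. Hence
\[
\pi(\theta,t)=\min_{0\leq k\leq2}
\Big\{k/2+\sup_A\,[F_\theta(A)-kF_t(A)]\Big\},
\]
which implies the second inequality.

(c) For $s>0$ we have $D(\theta,\theta+su)=F_{\theta+su}(A)-F_\theta(A)$ for an
event $A=\{u'S>c\}$, and the probability of such an event is nondecreasing in
$s$. The last statement follows because $D(\theta,\cdot)$ is continuous and
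positive on each small sphere around $\theta$.

\subsection{Proof of Theorem \ref{TheoLow}\label{AppLow}}

(a) Call $a$ the common value in (\ref{conj}). Then
\[
(1-\eps_1)p_{\theta_1}=\frac{p_te^{s_1W}}{2a},\qquad
(1-\eps_2)p_{\theta_2}=\frac{p_te^{-s_2W}}{2a}.
\]
The maximum of these functions equals $H$ times the first plus $1-H$ times the
second, so its integral is one. It is the density of the required $G$. Put
$v=V(G)$. If $\pi(\theta_1,v)<\pi(\theta_1,t)=\E_{\theta_1}H$, then
$\E_vH>1/2$ by Lemma \ref{LemPi}(a). Applying the same lemma to $1-H$ gives
$\pi(\theta_2,v)>\E_{\theta_2}(1-H)=\pi(\theta_2,t)$.

(b) Let $G$ have density proportional to $p_te^{s|W|}$, with $s>0$ small. Then
$G\in\mathcal F(t\pm su,\eps_\pm)$, where
\[
\eps_\pm=1-\frac{\E_te^{\pm sW}}{\E_te^{s|W|}}+s^2>0,\qquad
\eps_++\eps_-=2sM_t(u)+O(s^2).
\]
If $\gamma(V,t)$ is finite, the triangle inequality yields
\[
\|g(t+su)-g(t-su)\|\leq(\gamma(V,t)+o(1))(\eps_++\eps_-).
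\]
Divide by $2s$ and let $s\rightarrow0$.

(c) Let $\theta\rightarrow t$, $\eps\rightarrow0$ and
$v\in\mathcal R(\theta,\eps)$, $v\neq\theta$. By Lemma \ref{LemPi}(b),
$D(\theta,v)\leq\eps/(1-\eps)$, and so $v\rightarrow t$. Near $t$, the second
derivatives of $\theta\mapsto\E_\theta\varphi$ are bounded uniformly over all
tests $\varphi$. Also $\mathrm{Cov}_v(H_{v,u},u'S)=M_v(u)/2$. Since $M_v(u)$ is
continuous in $(v,u)$ and positive for $u\neq0$, a Taylor expansion at $v$
gives
\[
\frac{\eps}{1-\eps}\geq2\pi(\theta,v)-1=(1+o(1))M_t(\theta-v).
\]
If $\gamma^*$ is the right-hand side of (\ref{gstar}), we conclude that
\[
\|g(v)-g(\theta)\|\leq(\gamma^*+o(1))M_t(v-\theta)\leq(\gamma^*+o(1))\eps .
\]

\subsection{Two auxiliary lemmas\label{AppNor}}

The first lemma concerns a sequence of families satisfying A($\kappa_n$) with
$\kappa_n\rightarrow0$. The dimension, the points $\theta,\tau\in\Theta$ and
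the vectors $u_l$ all depend on $n$, which is omitted from the notation.

\begin{lemma}\label{LemNor}
(a) Let $k$ be fixed, $|u_l|_\theta=1$ and $Z_l=u_l'(S-\E_\theta S)$ for
$l\leq k$, and assume that the products $\langle u_j,u_l\rangle_\theta$
converge. Then under $F_\theta$ the vector $Z=(Z_l)$ converges in distribution
to a centered normal vector with the limiting covariances, and
$\limsup\E_\theta e^{c|Z|}<\infty$ for all $c$. Moreover
$\E_\theta|H_{\theta,u_l}-1\{Z_l>0\}|\rightarrow0$.

(b) If $|\tau-\theta|_\theta\rightarrow r\in[0,\infty]$, then
$D(\theta,\tau)\rightarrow2\Phi(r/2)-1$.

(c) If $r<\infty$, then $|u|_\tau/|u|_\theta\rightarrow1$ uniformly in
$u\neq0$, and
\[
\E_\theta(p_\tau/p_\theta)^2=\exp\{(1+o(1))|\tau-\theta|_\theta^2\}.
\]
\end{lemma}

\textbf{Proof:} (a) By A($\kappa_n$) the moment generating function of $Z$
converges everywhere to that of the normal limit. This gives the first two
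statements. The third follows because the medians of $Z_l$ tend to 0 and the
limit is continuous.

(b) If $\tau\neq\theta$, then $p_\tau/p_\theta=e^{sZ_1}/\E_\theta e^{sZ_1}$
with $s=|\tau-\theta|_\theta$ and $u_1=(\tau-\theta)/s$. For finite $r$ the
result follows from (a) by uniform integrability. For $r=\infty$, compare
$\tau$ with a point of the segment $[\theta,\tau]$ at a large fixed distance
from $\theta$, using Lemma \ref{LemPi}(c).

(c) Take any sequence $u_2$ with $|u_2|_\theta=1$, and a subsequence along
which (a) applies. The variance of $Z_2$ under $F_\tau$ converges to the
variance of a standard normal variable after exponential tilting by a jointly
normal one, which is 1. The last formula follows by applying A($\kappa_n$) to
$\E_\theta e^{2sZ_1}/(\E_\theta e^{sZ_1})^2$.

\medskip

The second lemma extends the theorem of Linhart (1977) that segments have the
least mean width among convex sets of given circumradius. The partition
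according to the nearest direction also appears in that setting; see
B\"or\"oczky and Hug (2020). We write $\xi$ for a standard normal variable.

\begin{lemma}\label{LemGau}
Let $\xi_0,\xi_1,\dots$ be jointly normal standard variables such that
$\mathrm{Var}(\xi_1+\dots+\xi_k)\leq k$ for all $k$. Let $c>0$, and let $f_l$
be continuous functions with $\E|f_l(\xi)|<\infty$ and $\E f_l(|\xi|)=0$, such
that $f_l(z)-cz$ is nondecreasing on $[0,\infty)$. Assume that
\begin{equation}
\E\max_{0\leq l\leq k}f_l(\xi_l)\leq0\quad\text{for all }k.\label{hypG}
\end{equation}
Then each $\xi_l$ is a.s.\ equal to $\xi_1$ or a.s.\ equal to $-\xi_1$. If
$\xi_j=\xi_l$ a.s., then $f_j=f_l$ on $[0,\infty)$.
\end{lemma}

\textbf{Proof:} Put $Y_k=\max_{l\leq k}\xi_l$ and $Y=\sup_l\xi_l$. We first
show that $Y>0$ a.s. If $U=\{Y\leq0\}$ had positive probability, then
$\E[|\xi_l|1_U]\geq b$ for some $b>0$ and all $l$. Since all the $\xi_l$ are
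nonpositive on $U$, this would give
$bk\leq\E|\xi_1+\dots+\xi_k|\leq k^{1/2}$ for all $k$, which is impossible.

Fix $k$, and let $A_l$ be the event that $Y_k>0$ and $l$ is the first index
with $\xi_l=Y_k$. Write $\xi_j=\sigma_j\xi_l+w_j$, where $\sigma_j\leq1$ and
the vector $(w_j)$ is independent of $\xi_l$. The inequality $\xi_j\leq\xi_l$
is equivalent to $w_j\leq(1-\sigma_j)\xi_l$, and likewise for strict
inequality. Hence $\PP(A_l\,|\,\xi_l=z)$ is nondecreasing in $z>0$. Two
nondecreasing functions of $|\xi|$ have nonnegative covariance, and therefore
\begin{equation}
\E[h(\xi_l)1_{A_l}]\geq\PP(A_l)\,\E h(|\xi|)\label{cheb}
\end{equation}
for every integrable $h$ that is nondecreasing on $[0,\infty)$.

Take $h(z)=f_l(z)-cz$ in (\ref{cheb}) and sum over $l$. By (\ref{hypG}),
\[
0\geq\E[f_0(\xi_0)1\{Y_k\leq0\}]
+c\left(\E Y_k^+-\PP(Y_k>0)\,\E|\xi|\right).
\]
Letting $k\rightarrow\infty$ we get $\E Y\leq\E|\xi|$. Now take
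$h(z)=1\{z>y\}$ with $y\geq0$. Summing and passing to the limit gives
$\PP(Y>y)\geq\PP(|\xi|>y)$. It follows that $Y$ is distributed as $|\xi|$.

If $\xi_j$ and $\xi_l$ have correlation less than one, then as
$y\rightarrow\infty$
\[
\PP(\xi_j>y,\ \xi_l>y)\leq\PP(\xi_j+\xi_l>2y)=o(\PP(\xi>y)).
\]
Three distinct variables would therefore give
$\PP(Y>y)\geq(3-o(1))\PP(\xi>y)$. So there are at most two, and since $Y>0$
a.s.\ there are exactly two and they are opposite.

Finally let $\xi_j=\xi_l$, and choose $i$ with $\xi_i=-\xi_l$. By (\ref{hypG}),
\[
0\geq\tfrac12\E f_i(|\xi|)+\tfrac12\E\max\{f_j(|\xi|),f_l(|\xi|)\}
=\tfrac14\E\big|f_j(|\xi|)-f_l(|\xi|)\big|,
\]
which proves the last statement.

\subsection{Proof of Lemma \ref{LemKey}\label{AppKey}}

Suppose the Lemma is false. Then for each $n\geq4$ there are a family
satisfying A($1/n$), finitely many points $\theta_i\in\Theta$, and a convex
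combination $t=\sum w_i\theta_i$ with all $w_i>0$, such that
\begin{equation}
\int\max_{i\in J}q_i<1\quad\text{whenever }1\leq\#J\leq n.\label{contra}
\end{equation}
Here $q_i=p_i/(2\pi_i)$, $p_i=p_{\theta_i}$ and $\pi_i=\pi(\theta_i,t)$. Note
that $p_i/2\leq q_i\leq p_i$, and that (\ref{contra}) excludes $\theta_i=t$.
Put
\[
r_i=|\theta_i-t|_t,\qquad u_i=(\theta_i-t)/r_i,\qquad H_i=H_{t,u_i},
\]
and label the points so that $r_1$ is the largest $r_i$. All limits are taken
as $n\rightarrow\infty$, and we pass to subsequences freely. In particular we
may assume that $r_1\rightarrow r_\infty\in[0,\infty]$.

\medskip\textbf{Step 1: the points form two clusters.} We show that the indices
can be split into two nonempty groups, each having the following property. Let
$I$ be the group and $\bar\theta=\sum_Iw_i\theta_i/\sum_Iw_i$. Then
$\bar\theta\neq t$ for large $n$ and, with $H=H_{t,\bar\theta-t}$,
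\begin{equation}
\max_{i\in I}|\theta_i-\bar\theta|_{\bar\theta}\rightarrow0,\qquad
\max_{i\in I}\E_{\bar\theta}|H_i-H|\rightarrow0.\label{clus}
\end{equation}

\emph{Case $r_\infty=\infty$.} By Lemma \ref{LemNor}(b) and the symmetry of
$D$, we have $|t-\theta_1|_{\theta_1}\rightarrow\infty$. Since $t$ is in the
convex hull of the points, one of them, say $\theta_2$, satisfies
$|\theta_2-\theta_1|_{\theta_1}\rightarrow\infty$. Thus
$\int\min(p_1,p_2)\rightarrow0$. Now (\ref{contra}) gives
$1/(2\pi_1)+1/(2\pi_2)\leq1+o(1)$, so that $\pi_1\rightarrow1$ and
$\pi_2\rightarrow1$.

By (\ref{contra}) we also have $\int\max(p_1,p_2,p_i)<2$, whereas
$\int\max(p_1,p_2)\rightarrow2$. Hence
$\int\min\{p_i,\max(p_1,p_2)\}\rightarrow1$ uniformly in $i$. This integral is
at most $\int\min(p_i,p_1)+\int\min(p_i,p_2)$, and therefore
\[
D(\theta_i,\theta_1)+D(\theta_i,\theta_2)\leq1+o(1).
\]
If for some sequence of indices both terms stayed away from 0, both would stay
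away from 1. By Lemma \ref{LemNor}(b), $|\theta_1-\theta_i|_{\theta_i}$ and
$|\theta_2-\theta_i|_{\theta_i}$ would be bounded. By Lemma \ref{LemNor}(c) so
would $|\theta_2-\theta_1|_{\theta_1}$, a contradiction. Consequently
\[
\max_i\min\{D(\theta_i,\theta_1),D(\theta_i,\theta_2)\}\rightarrow0 .
\]
Assign each point to the nearer of $\theta_1$ and $\theta_2$. In the group of
$\theta_j$ we have $\max_i|\theta_i-\theta_j|_{\theta_j}\rightarrow0$, and
hence $|\bar\theta-\theta_j|_{\theta_j}\rightarrow0$. Lemma \ref{LemNor}(c)
gives the first part of (\ref{clus}). By Lemma \ref{LemPi}(b),
$\pi(\bar\theta,t)\rightarrow1$ and $\min_i\pi_i\rightarrow1$. Thus
$\bar\theta\neq t$, $\E_{\bar\theta}H\rightarrow1$, and
$\E_{\bar\theta}H_i\geq\pi_i-D(\theta_i,\bar\theta)\rightarrow1$ uniformly over
the group. This gives the second part.

\emph{Case $r_\infty<\infty$.} Norms and inner products are now taken at $t$.
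Since $\sum w_ir_iu_i=0$, every vector has a nonpositive inner product with
some $u_i$. We can therefore choose indices $i_1=1,i_2,i_3,\dots$, with
repetitions allowed, such that
\[
\langle u_{i_{k+1}},u_{i_1}+\dots+u_{i_k}\rangle\leq0 .
\]
Then $|u_{i_1}+\dots+u_{i_k}|^2\leq k$. Let also $i_0$ be an index $i$ that
maximizes $\min(|\theta_i-\theta_{i_1}|,|\theta_i-\theta_{i_2}|)$. By a
diagonal argument we may assume that all the $\langle u_{i_j},u_{i_l}\rangle$
converge and that $r_{i_l}/r_1\rightarrow a_l\in[0,1]$, where $a_1=1$. Let
$\xi_0,\xi_1,\dots$ be jointly normal standard variables with the limiting
covariances.

Put $Z_i=u_i'(S-\E_tS)$, $e_r(z)=(e^{rz}-1)/r$ for $r>0$, and $e_0(z)=z$. We
have $q_i/p_t=e^{r_iZ_i}/(2\E_t[H_ie^{r_iZ_i}])$ and $2\E_tH_i=1$, so that
\[
\frac1{r_1}\left(\frac{q_i}{p_t}-1\right)=\frac{r_i}{r_1}\,
\frac{e_{r_i}(Z_i)-2\E_t[H_ie_{r_i}(Z_i)]}{2\E_t[H_ie^{r_iZ_i}]} .
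\]
By (\ref{contra}), the maximum of these variables over $i=i_0,\dots,i_k$ has
negative expectation under $F_t$ when $n>k$. The function $e_r(z)$ is
continuous in $(r,z)$ and bounded in absolute value by $|z|e^{r|z|}$. Hence
Lemma \ref{LemNor}(a) allows us to pass to the limit, and (\ref{hypG}) holds
with
\[
f_l(z)=a_l\,\frac{e_{b_l}(z)-\E e_{b_l}(|\xi|)}{\E e^{b_l|\xi|}},\qquad
b_l=a_lr_\infty .
\]
There are positive constants $c_1$ and $c_2$, depending only on $r_\infty$,
such that $\E|f_l(\xi)|\leq c_1a_l$ and $f_l'\geq c_2a_l$ on $[0,\infty)$. From
\[
0\geq\E\max\{f_1(\xi_1),f_l(\xi_l)\}\geq\E f_1(\xi)^+-c_1a_l
\]
we obtain $\inf_la_l>0$. Thus all the assumptions of Lemma \ref{LemGau} hold.

Since $\mathrm{Cov}(\xi_1,\xi_2)\leq0$, that lemma gives $\xi_2=-\xi_1$. It
also gives $\xi_0=\xi_j$ and $f_0=f_j$ on $[0,\infty)$, for $j=1$ or $j=2$.
Then $a_0=a_j$: compare the slopes if $r_\infty=0$, and the rates of growth if
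$r_\infty>0$. Hence $|\theta_{i_0}-\theta_{i_j}|=o(r_1)$. By the choice of
$i_0$, every $\theta_i$ is within $o(r_1)$ of $\theta_{i_1}$ or of
$\theta_{i_2}$, uniformly in $i$. The distances of these two points from $t$,
and from each other, are at least a fixed positive multiple of $r_1$.

Assign each point to the nearer of the two. In each group $\bar\theta\neq t$,
and the first part of (\ref{clus}) follows from Lemma \ref{LemNor}(c). If
$\bar u$ is the unit vector in the direction of $\bar\theta-t$, then
$\max_I|u_i-\bar u|\rightarrow0$. By Lemma \ref{LemNor}(a),
$\max_I\E_t|H_i-H|\rightarrow0$. Since $\E_t(p_{\bar\theta}/p_t)^2$ is bounded,
the Cauchy--Schwarz inequality gives the second part of (\ref{clus}).

\medskip\textbf{Step 2: an exact inequality within each cluster.} We show that
for large $n$ each group $I$ contains indices $i,j$ such that
\begin{equation}
\int H\max(q_i,q_j)\geq\frac12 .\label{half}
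\end{equation}
Let $\delta=\max_I|\theta_l-\bar\theta|_{\bar\theta}$. If $\delta=0$, then
$H_i=H$ and $\int Hq_i=1/2$ for every $i\in I$. Consider therefore the values
of $n$ for which $\delta>0$. We shall see that replacing $H_l$ by $H$ costs
$o(\delta)$, while taking the maximum gains a fixed multiple of $\delta$.

For $l\in I$, Lemma \ref{LemPi}(a) gives
$\E_{\bar\theta}H_l\leq\E_{\bar\theta}H$. By Lemma \ref{LemNor}(c),
$\E_{\bar\theta}(p_l/p_{\bar\theta}-1)^2\leq4\delta^2$ for large $n$. Hence, by
(\ref{clus}),
\begin{align*}
\pi_l-\E_{\theta_l}H&=\E_{\theta_l}(H_l-H)
\leq\E_{\bar\theta}\left[(H_l-H)\left(\frac{p_l}{p_{\bar\theta}}-1\right)\right]\\
&\leq2\delta\,(\E_{\bar\theta}|H_l-H|)^{1/2}=o(\delta),
\end{align*}
uniformly in $l$. Define the probability densities
$\widetilde p_l=Hp_l/\E_{\theta_l}H$. Since $\pi_l\geq1/2$, for large $n$
\begin{equation}
Hq_l\geq\tfrac12(1-o(\delta))\,\widetilde p_l\qquad\text{and}\qquad
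\widetilde p_l\leq3p_l .\label{loss}
\end{equation}

Choose $i\in I$ with $|\theta_i-\bar\theta|_{\bar\theta}=\delta$. Since
$\bar\theta$ is an average of the points of the group, there is $j\in I$ with
$\langle\theta_j-\bar\theta,\theta_i-\bar\theta\rangle_{\bar\theta}\leq0$. Then
$|\theta_i-\theta_j|_{\bar\theta}\geq\delta$, and so
$s=|\theta_i-\theta_j|_{\theta_j}\geq\delta/2$ for large $n$. We can write
\[
\widetilde p_i=\widetilde p_j\,e^{s(Z-z_0)},\qquad
Z=(\theta_i-\theta_j)'(S-\E_{\theta_j}S)/s,
\]
for some constant $z_0$. Under $F_{\theta_j}$ the distribution function of $Z$
converges uniformly to $\Phi$. Hence for large $n$ every interval of length
$1/3$ has probability less than $1/6$. By (\ref{loss}), $\widetilde p_j$ gives
mass at least $1/2$ to $\{|Z-z_0|\geq1/6\}$. Using $|e^y-1|\geq1-e^{-|y|}$ we
get
\[
\int\max(\widetilde p_i,\widetilde p_j)
=1+\frac12\int|\widetilde p_i-\widetilde p_j|
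\geq1+\frac14(1-e^{-\delta/12})\geq1+\frac{\delta}{96}.
\]
By (\ref{loss}), the integral in (\ref{half}) is at least
$\frac12(1-o(\delta))(1+\delta/96)$, which exceeds $1/2$ for large $n$.

\medskip\textbf{Step 3: conclusion.} The point $t$ is a convex combination of
the two group means and differs from both. The two means therefore lie in
exactly opposite directions from $t$, and by (\ref{comp}) their tests $H$ add
up to one. Adding (\ref{half}) over the two groups, we obtain a set $J$ of at
most four indices with $\int\max_Jq_i\geq1$. This contradicts (\ref{contra}),
and the Lemma is proved.

\subsection{Proof of Theorem \ref{TheoMain}\label{AppMain}}

We begin with the compactness of $\mathcal R(\theta,\eps)$, which is closed by
Lemma \ref{LemPi}(b). Let $u$ have Euclidean norm one, let
$\theta+su\in\Theta$, and put $k(v)=K(\theta+vu)$ for $0\leq v\leq s$.
Condition A($\kappa_0$) implies $|k'''|\leq6\kappa_0(k'')^{3/2}$. Hence
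$k''(v)\geq(a+3\kappa_0v)^{-2}$, where $a$ does not depend on $u$. Therefore
\[
-\log\int(p_\theta p_{\theta+su})^{1/2}
=\frac12\int_0^s\min(v,s-v)k''(v)\,dv
\geq\frac12\int_0^{s/2}\frac{v\,dv}{(a+3\kappa_0v)^2},
\]
which tends to infinity with $s$. It follows that $D(\theta,t)\rightarrow1$ as
$t\rightarrow\infty$ in $\Theta$, and then $\rho(\theta,t)\rightarrow1/2$ by
Lemma \ref{LemPi}(b). So $\mathcal R(\theta,\eps)$ is bounded for $\eps<1/2$.

We use the Knaster--Kuratowski--Mazurkiewicz theorem in the form given by Fan
(1961, Lemma 1). Let $C(\theta)$, $\theta\in\Theta$, be closed subsets of
$R^d$, at least one of them compact. If the convex hull of every finite set
$\{\theta_i\}\subset\Theta$ is contained in $\bigcup_iC(\theta_i)$, then all
the $C(\theta)$ have a common point.

Write $c(\theta)=c_\eta(\theta,G)$ and
\[
C(\theta)=\{t\in\Theta:2c(\theta)\pi(\theta,t)\leq1+N\eta\}.
\]
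These sets are closed and their intersection is $\mathcal T_\eta(G)$. If
$2c(\theta)\leq1+N\eta$ for all $\theta$, they all equal $\Theta$ and there is
nothing to prove. Otherwise one of them is a region $\mathcal R(\theta,\eps)$
with $\eps<1/2$, and is compact.

Suppose that $t$ is in the convex hull of $\{\theta_i\}$ but in none of the
$C(\theta_i)$. Let $J$ be given by Lemma \ref{LemKey}, and put
$q_i=p_{\theta_i}/(2\pi(\theta_i,t))$. For $i\in J$, let $A_i$ be the event
that $i$ is the first index in $J$ at which $\max_Jq_j$ is attained. The $A_i$
belong to $\mathcal A$ and partition the sample space. We have
\[
G(A_i)+\eta\geq c(\theta_i)F_{\theta_i}(A_i)\geq(1+N\eta)\int_{A_i}q_i ,
\]
and the second inequality is strict when $\mu(A_i)>0$. Summing over $J$ and
using (\ref{key}) gives $1+N\eta>1+N\eta$, which is absurd. Thus Fan's lemma
applies, and $\mathcal T_\eta(G)$ is nonempty.

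Finally, if $G\in\mathcal F(\theta,\eps)$ then $c_0(\theta,G)\geq1-\eps$. Every
$t\in\mathcal T_0(G)$ then satisfies $2(1-\eps)\pi(\theta,t)\leq1$, which is
(\ref{main}).

\subsection{Verification of A($\kappa$)\label{AppEx}}

Let $b=\kappa|u|_\theta\leq1$. In a Poisson log-linear model with means
$\lambda_j$, put $y_j=z_j'u$. Then $\sum\lambda_jy_j^2=|u|_\theta^2$, and
$|y_j|\leq b$ by the Cauchy--Schwarz inequality. The left-hand side of
A($\kappa$) is
\[
\Big|\sum_j\lambda_j(e^{y_j}-1-y_j-y_j^2/2)\Big|
\leq\sum_j\lambda_j|y_j|^3\leq\kappa|u|_\theta^3 .
\]
For unrestricted means, $z_j'\Sigma(\theta)^{-1}z_j=1/\lambda_j$.

For the multinomial with $k$ trials, $u'(S-\E_\theta S)$ is the sum of $k$
independent copies of a centered variable $w$ with $k\E w^2=|u|_\theta^2$. The
bound on the expected counts gives $|w|\leq b$. For $0\leq v\leq1$, the third
derivative of $\log\E e^{vw}$ is at most $2be^b\E w^2\leq6b\E w^2$ in absolute
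value, and Taylor's formula gives A($\kappa$). The set of allowed $\theta$ is
convex, because the logarithm of each cell probability is concave.

Any family satisfies A($\kappa$) on a compact $\Theta$ for some finite
$\kappa$, by Taylor's formula. Passing to batches of $k$ replicates multiplies
$K$ by $k$ and $|u|_\theta$ by $k^{1/2}$, and hence replaces $\kappa$ by
$\kappa k^{-1/2}$.

\subsection{Proof of Theorem \ref{TheoNec}\label{AppNec}}

For $g(\theta)=\theta$ and the norm $M_t$, the right-hand side of (\ref{gstar})
is 1. By Theorem \ref{TheoLow}(c) it suffices to prove that $\gamma(V,t)>1$ for
every estimator $V$. All expectations are under $F_t$.

Let $H_i$ be the test $H_{t,u}$ based on $u'x=\sum_{j\neq i}x_j$, and let $M$
be the mean absolute deviation of this sum from its median. Since
$M\rightarrow\infty$ with $d$ and $e^\lambda<2$, for large $d$ the functions
\[
h_i=e^\lambda\,1\{x_i=0\}\left(1+\frac\lambda M(2H_i-1)\right)
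\]
take values in $[0,2]$. They satisfy $\E h_i=1$ and $\E[h_ix_i]=0$, and by
symmetry $\E[h_ix_j]=\lambda+\lambda/(d-1)$ for $j\neq i$. Hence the vector
$y_i=\E[(1-h_i)x]$ has $i$-th coordinate $\lambda$, and $\sum_iy_i=0$. Since
$1-h_i$ has mean zero and absolute value at most one, $M_t(u)\geq u'y_i$ for
all $u$.

Let $\theta_i$ be obtained by subtracting a small $s>0$ from the $i$-th
coordinate of $t$. Put $x_*=\min_jx_j$, and let $G$ have density proportional
to $p_te^{-sx_*}$. Then $G\in\mathcal F(\theta_i,\eps)$ for all $i$, with
\[
\eps=1-\frac{\E e^{-sx_1}}{\E e^{-sx_*}}=s(\lambda-\E x_*)+O(s^2).
\]
On the other hand,
\[
\max_iM_t(V(G)-\theta_i)\geq\frac1d\sum_i(V(G)-\theta_i)'y_i=s\lambda .
\]
Since $0<\E x_*<\lambda$, letting $s\rightarrow0$ gives
$\gamma(V,t)\geq\lambda/(\lambda-\E x_*)>1$.

\bigskip

\textbf{References}

B\"or\"oczky, K.J. and Hug, D. (2020). A reverse Minkowski-type inequality.
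\emph{Proceedings of the American Mathematical Society}, \textbf{148},
4907--4922.

Chen, Z. and Tyler, D.E. (2002). The influence function and maximum bias of
Tukey's median. \emph{Annals of Statistics}, \textbf{30}, 1737--1759.

Devroye, L. and Lugosi, G. (2001). \emph{Combinatorial Methods in Density
Estimation}. Springer, New York.

Diakonikolas, I., Kamath, G., Kane, D.M., Li, J., Moitra, A. and Stewart, A.
(2018). Robustly learning a Gaussian: getting optimal error, efficiently.
\emph{Proceedings of the 29th ACM-SIAM Symposium on Discrete Algorithms}.
arXiv:1704.03866.

Donoho, D.L. and Liu, R.C. (1988). The ``automatic'' robustness of minimum
distance functionals. \emph{Annals of Statistics}, \textbf{16}, 552--586.

Fan, K. (1961). A generalization of Tychonoff's fixed point theorem.
\emph{Mathematische Annalen}, \textbf{142}, 305--310.

Hampel, F.R. (1974). The influence curve and its role in robust estimation.
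\emph{Journal of the American Statistical Association}, \textbf{69}, 383--393.

He, X. and Simpson, D.G. (1993). Lower bounds for contamination bias: globally
minimax versus locally linear estimation. \emph{Annals of Statistics},
\textbf{21}, 314--337.

He, X. and Wang, G. (1996). Cross-checking using the minimum volume ellipsoid
estimator. \emph{Statistica Sinica}, \textbf{6}, 367--374.

Huber, P.J. (1964). Robust estimation of a location parameter. \emph{Annals of
Mathematical Statistics}, \textbf{35}, 73--101.

Linhart, J. (1977). Kantenl\"angensumme, mittlere Breite und Umkugelradius
konvexer K\"orper. \emph{Archiv der Mathematik}, \textbf{29}, 558--560.

Maronna, R.A. and Yohai, V.J. (1993). Bias-robust estimates of regression based
on projections. \emph{Annals of Statistics}, \textbf{21}, 965--990.

Maronna, R.A. and Yohai, V.J. (2019). Optimal robust estimators for families of
distributions on the integers. arXiv:1911.03982.

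Qiao, M. and Valiant, G. (2018). Learning discrete distributions from untrusted
batches. \emph{9th Innovations in Theoretical Computer Science Conference}.
arXiv:1711.08113.

Rieder, H. (1994). \emph{Robust Asymptotic Statistics}. Springer, New York.

Rudas, T., Clogg, C.C. and Lindsay, B.G. (1994). A new index of fit based on
mixture methods for the analysis of contingency tables. \emph{Journal of the
Royal Statistical Society B}, \textbf{56}, 623--639.

Welz, M. (2024). Robust estimation and inference with categorical data.
arXiv:2403.11954.

Yatracos, Y.G. (1985). Rates of convergence of minimum distance estimators and
Kolmogorov's entropy. \emph{Annals of Statistics}, \textbf{13}, 768--774.

\end{document}
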